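# SHARP CONVERGENCE RATES OF A MINIMAX METHOD WITHOUT REGULARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Han [1978] studied the superlinear convergence of a variable metric method for minimax problems and asked whether his regularity assumption on the Lagrange multiplier is needed. We show that, without it, the method may converge only linearly even for strongly convex quadratic functions, and we find the order of the worst rate. For strongly convex functions with a common condition number $\kappa$, the method with a halving line search converges from any point and any positive definite matrix, at an asymptotic rate no worse than $1-c/\kappa^2$. This order is attained in sufficiently high dimension, although a constant matrix would give $1-1/\kappa$.

If the iterates converge and unit steps eventually achieve a fixed fraction of the predicted decrease, the rate is no worse than $1-c/\nu$. Here $\nu$ exceeds neither the dimension nor the number of regular multipliers, however ill-conditioned the problem is. This holds for convex functions with quadratic growth, and for nonconvex functions when the matrices are bounded and every multiplier satisfies a strong second order condition. The order $1/\nu$ is also attained.

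## 1. Introduction

Let $f_1,\dots,f_m$ be twice continuously differentiable on $R^n$. We are concerned with the problem

$$\min_{x\in R^n}\psi(x),\qquad \psi(x)=\max_{i=1,\dots,m}f_i(x). \tag{1.1}$$

Han's method [7,8] obtains a search direction from the quadratic program

$$\min_{(d,\delta)}\ \delta+\tfrac12d^TB_kd\qquad\text{s.t.}\quad f_i(x_k)+f_i'(x_k)^Td\le\delta,\quad i=1,\dots,m, \tag{1.2}$$

and revises $B_k$ by Powell's damped BFGS formula [17]. The superlinear convergence theorems in [7] require a regular multiplier, that is, one whose supporting gradients are affinely independent. Han ended his paper by asking whether this requirement can be dropped, and by suggesting that the method might be made to select regular multipliers.

Much of the later work on degenerate problems changes the method. Wright [18] modifies the treatment of the subproblems, and Fernández [6] uses quasi-Newton updates in a stabilized subproblem. Anitescu [2] obtains linear convergence under quadratic growth with a constant matrix. The recent analysis of a BFGS minimax method by Abbasov [1] assumes uniform spectral bounds on the matrices for global convergence, and regularity and strict complementarity for superlinear convergence. It is also known that multipliers with singular reduced Hessians can slow down Newton-type methods [10]. These results do not say how fast the original method is when the multipliers are not unique but all have good Hessians.

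We answer this question in the worst case sense. Suppose first that

$$\mu I\preceq f_i''(x)\preceq\kappa\mu I\qquad\text{for all } x \text{ and } i, \tag{1.3}$$

where $\mu>0$. We prove that the method reduces the error by a factor $\varepsilon$ in $O(\kappa^2\ln(1/\varepsilon))$ iterations, apart from an initial number that depends on $B_0$. Our main result is that this order cannot be improved, even for quadratic functions and as $\varepsilon\to0$ on a fixed problem. By comparison, $O(\kappa\ln(1/\varepsilon))$ iterations suffice if $B_k$ is held equal to $\kappa\mu I$ [15, Section 2.3]. For a single function, the BFGS method with a Wolfe line search satisfies a bound of this latter order and is eventually superlinear [11,16]. Thus, on a minimax problem, updating the matrix can square the dependence on the condition number.

The update is more favorable when unit steps are eventually accepted, as is assumed in [7]. Under the second order hypotheses of Theorem 4.2, and with a line search test based on the predicted decrease, we bound the asymptotic rate in terms of the dimension alone, or of the number of regular multipliers alone. Both bounds come from one quantity $\nu$, and the dependence on $\nu$ is best possible.

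Our upper bounds use the trace and determinant technique of Powell [16] and of Byrd and Nocedal [3], which was made quantitative for one function in [11]. Prescribing a periodic BFGS sequence and then fitting a function to it is the approach of Mascarenhas [14] and Dai [4], whose functions are nonconvex. Our sequences come from a spectral factorization.

Section 2 treats the optimality conditions and defines $\nu$. Section 3 describes the method. Section 4 contains two small examples and the upper bounds, and Section 5 shows that these bounds are sharp.

We write $L(x,v)=\sum_iv_if_i(x)$, and primes denote derivatives with respect to $x$. The coordinate vectors are $e_j$. The norm is Euclidean unless indicated otherwise, and $\|x\|_M^2=x^TMx$.

## 2. Optimality Conditions

For a point $x^*$ let $I^*=\{i:f_i(x^*)=\psi(x^*)\}$ and

$$\Lambda=\Big\{v\ge0:\ \sum_iv_i=1,\ \ v_i=0\text{ for }i\notin I^*,\ \ L'(x^*,v)=0\Big\}.$$

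We suppose that $x^*$ is stationary, so that $\Lambda$ is not empty. The regular multipliers of [7] are the basic solutions of this system, that is, the vertices of $\Lambda$. Let $N$ be their number. We put

$$T=\{d:f_i'(x^*)^Td\le0\text{ for all }i\in I^*\},\qquad V=\operatorname{span}T,$$

$$H(v)=L''(x^*,v),\qquad q(d)=\max_{v\in\Lambda}d^TH(v)d,\qquad G(x)=\psi(x)-\psi(x^*).$$

If some multiplier is strictly complementary, then $T=V$. The condition

$$q(d)>0\quad\text{for all nonzero }d\in T \tag{2.1}$$

is equivalent to quadratic growth of $\psi$ at $x^*$ [see 2, for instance].

<u>Definition:</u> Let (2.1) hold and let every $H(v)$, $v\in\Lambda$, be positive semidefinite on $V$. Then $\nu$ is the infimum of the numbers $t\ge1$ for which some positive definite quadratic form $M$ on $V$ satisfies

$$q\le M\ \text{ on }V,\qquad M\le tq\ \text{ on }T.$$

<u>Lemma 2.1</u> We have $\nu\le N$ and $\nu\le\max\{1,\dim V\}$. If (1.3) holds, then also $\nu\le\kappa$.

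<u>Proof:</u> By (2.1), $\|d\|^2\le Cq(d)$ on $T$ for some $C$. The sum of $\varepsilon\|d\|^2$ and the forms $d^TH(v)d$ at the $N$ vertices is admissible with $t=N+C\varepsilon$.

Next, $q_\varepsilon=q+\varepsilon\|\cdot\|^2$ is the square of a norm on $V$. By John's theorem [12] there is a quadratic form $M$ with $q_\varepsilon\le M\le(\dim V)q_\varepsilon$. Letting $\varepsilon\to0$ gives the first two assertions. For the last, take $M=\kappa\mu\|\cdot\|^2$. ■

<u>Lemma 2.2</u> Let $t>0$, and let $M$ be a positive definite matrix such that $d^TMd<tq(d)$ for all nonzero $d\in T$. Then there is a constant $C$ such that, for $x$ near $x^*$,

$$\|x-x^*\|_M^2\le2tG(x),\qquad \operatorname{dist}(x-x^*,T)\le CG(x).$$

<u>Proof:</u> Suppose the first inequality fails at points $x^*+h_j$ with $h_j\to0$ and $h_j/\|h_j\|\to d$. For $i\in I^*$ we have $f_i(x^*+h_j)-f_i(x^*)\le\|h_j\|_M^2/(2t)$, so $d\in T$. For $v\in\Lambda$,

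$$G(x^*+h_j)\ge L(x^*+h_j,v)-L(x^*,v)=\tfrac12h_j^TH(v)h_j+o(\|h_j\|^2).$$

Hence $tq(d)\le d^TMd$, a contradiction.

It follows that $f_i'(x^*)^T(x-x^*)\le G(x)+O(\|x-x^*\|^2)=O(G(x))$ for $i\in I^*$. The distance to a polyhedron is at most a constant times the largest violation of its inequalities [9], and this gives the second inequality. ■

## 3. The Method

Given $x_k$ and a positive definite $B_k$, let $(d_k,\delta_k)$ solve (1.2) and let $v_{k+1}$ be a multiplier of that program. Put

$$g_k=L'(x_k,v_{k+1}),\qquad\sigma_k=d_k^TB_kd_k,\qquad\Delta_k=\psi(x_k)-\delta_k .$$

The Kuhn-Tucker conditions give

$$g_k=-B_kd_k,\qquad \Delta_k-\sigma_k=\psi(x_k)-L(x_k,v_{k+1})\ge0. \tag{3.1}$$

If $d_k=0$, then $x_k$ is stationary and the method stops. We consider only infinite sequences.

Fix $\omega\in(0,\frac12)$. We set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of the numbers $1,\frac12,\frac14,\dots$ that satisfies

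$$\psi(x_k+\alpha d_k)\le\psi(x_k)-\omega\alpha\pi_k. \tag{3.2}$$

Here $\pi_k$ may be any number in $[\sigma_k,\Delta_k]$. The choice $\pi_k=\sigma_k$ is the test in [7], and $\pi_k=\Delta_k$ is the usual test with the predicted decrease.

To describe the update we omit the subscript $k$. Let $s=\alpha d$ and $y=L'(x_{k+1},v_{k+1})-g$. Let $\theta=1$ if $s^Ty\ge0.2\,s^TBs$, and otherwise let $\theta=0.8\,s^TBs/(s^TBs-s^Ty)$. Then

$$z=\theta y+(1-\theta)Bs,\qquad B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz}.$$

The method is invariant under linear changes of variables, and under multiplication of $B_0$ and all the $f_i$ by one positive number.

<u>Lemma 3.1</u> If $s^Ty>0$, then $0.8\le\theta\le1$ and, for every positive definite $Q$,

$$\operatorname{tr}(QB_{k+1})\le\operatorname{tr}(QB)+\theta\Big(\frac{y^TQy}{s^Ty}-\frac{g^TQg}{\sigma}\Big), \tag{3.3}$$

$$\ln\det B_{k+1}\ge\ln\det B+\theta\ln\frac{s^Ty}{s^TBs}. \tag{3.4}$$

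If $y=0$, then (3.3) holds with $\theta=0.8$ and the first quotient read as zero.

<u>Proof:</u> The function $z\mapsto z^TQz/s^Tz$ is convex where $s^Tz>0$, and its value at $Bs$ is $g^TQg/\sigma$. This gives (3.3). Inequality (3.4) follows from $\det B_{k+1}=(s^Tz/s^TBs)\det B$ and the concavity of the logarithm. If $y=0$, then $z=0.2Bs$ and the last assertion is immediate. ■

## 4. Rate of Convergence

Theorem 4.6 of [7] assumes convergence of $\{x_k\}$ with unit steps, together with strict complementarity, second order sufficiency and regularity at one multiplier. If regularity is simply deleted, the theorem fails for a known reason [10]. For $\psi(x)=\max\{x^2,0\}$ and $0<B_0\le4$, both $x_k$ and $B_k$ are halved at every iteration, and $v_k$ tends to a multiplier whose Hessian is zero.

The theorem fails even when every multiplier has a positive definite Hessian. Let $R$ be the rotation of the plane through $60^\circ$, let $r=2-\sqrt3$, and take

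$$f_j(x)=\tfrac12\|x\|^2+\tfrac1{\sqrt3}(x^TR^je_2)^2\quad(j=0,1,2),\qquad x_0=e_1,\qquad B_0^{-1}=\frac{\sqrt3}2\begin{bmatrix}1&-r\\-r&1\end{bmatrix}.$$

At $d_0=-B_0^{-1}e_1=rRe_1-e_1$ the linearization of $f_0$ equals $(1-\sqrt3)/2$ and the other two are smaller, so $d_0$ solves (1.2). The unit step decreases $\psi$ by $\sqrt3/2=\frac23\Delta_0$ and is accepted.

We find $y_0=Re_2$ and $s_0^Ty_0=\sigma_0=\sqrt3/2$. The symmetric matrices $B_1$ and $RB_0R^T$ have the same determinant and both map $s_0$ to $y_0$, so they coincide. Since $R$ permutes the three functions, $x_k=r^kR^kx_0$ for all $k$. The convergence is only linear.

We now bound the linear rate, writing $G_k=G(x_k)$. The first theorem needs no assumption on the multipliers, the stepsizes or the generated matrices. Let

$$\Phi(B)=\operatorname{tr}B-\ln\det B-n,$$

which is nonnegative for positive definite $B$.

<u>Theorem 4.1</u> Let (1.3) hold and let $x^*$ be the solution of (1.1). For every $x_0$ and every positive definite $B_0$,

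$$G_k\le G_0\exp\Big(-\frac{\omega k}{25\kappa^2}\Big)\qquad\text{whenever }k\ge\Phi\Big(\frac{B_0}{\kappa\mu}\Big).$$

<u>Proof:</u> We may assume $\kappa\mu=1$. Put $\beta_k=\sigma_k/\|d_k\|^2$ and $\lambda_k=\|g_k\|^2/\sigma_k$, so that $\beta_k\le\lambda_k$. For $0\le\alpha\le1$,

$$\psi(x_k+\alpha d_k)\le\psi(x_k)-\alpha\Delta_k+\tfrac12\alpha^2\|d_k\|^2 .$$

Let $\bar\alpha=\Delta_k/\|d_k\|^2\ge\beta_k$. Every trial step $\alpha\le\bar\alpha$ is accepted, so $\alpha_k\ge\min\{1,\bar\alpha/2\}$. If $\alpha_k\le\bar\alpha$, the decrease is at least $\alpha_k\Delta_k/2$. If $\alpha_k>\bar\alpha$, it is at least $\omega\bar\alpha\sigma_k=\omega\beta_k\Delta_k$. In both cases

$$G_k-G_{k+1}\ge\tfrac\omega2\min\{1,\beta_k\}\Delta_k .$$

By (3.1) and the strong convexity of $L(\cdot,v_{k+1})$,

$$G_k\le\Delta_k-\sigma_k+\|g_k\|^2/(2\mu)\le\Delta_k\max\{1,\lambda_k/\mu\}.$$

Put $t_k=1-\lambda_k+\ln(\beta_k/\mu)$. Because $\max\{1,\lambda\}^2\le\exp\lambda$, we obtain

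$$\ln\frac{G_k}{G_{k+1}}\ge\frac{G_k-G_{k+1}}{G_k}\ge\frac{\omega\mu\beta_k}{2\max\{1,\lambda_k\}^2}\ge\frac{\omega\mu^2}2\exp(t_k-1). \tag{4.1}$$

Condition (1.3) gives $\|y_k\|^2\le s_k^Ty_k$ and $s_k^Ty_k\ge\mu\|s_k\|^2$. Hence Lemma 3.1 yields $\Phi(B_{k+1})-\Phi(B_k)\le\theta_kt_k$, and so $\sum_{j<k}\theta_jt_j\ge-\Phi(B_0)$.

Let $\Theta=\sum_{j<k}\theta_j\ge0.8k$. We multiply the right side of (4.1) by $\theta_j\le1$, sum, and use Jensen's inequality. For positive $k\ge\Phi(B_0)$ this gives

$$\ln\frac{G_0}{G_k}\ge\frac{\omega\mu^2}2\,\Theta\exp\Big(-1-\frac{\Phi(B_0)}\Theta\Big)\ge0.4\exp(-2.25)\,\omega\mu^2k\ge\frac{\omega k}{25\kappa^2}.\qquad■$$

The next theorem involves no condition number. Under the hypotheses of Theorem 4.6 of [7] the multiplier is unique and $T=V$, so the Hessian condition in (b) reduces to the one used there.

<u>Theorem 4.2</u> Let $\{x_k\}$ converge to a stationary point $x^*$, and let $\pi_k=\Delta_k$ and $\alpha_k=1$ for all large $k$. Assume one of the following:

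(a) the functions $f_i$ are convex and (2.1) holds;

(b) $H(v)$ is positive definite on $V$ for every $v\in\Lambda$, and $\{B_k\}$ is bounded.

Then

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\Big(-\frac\omega{10\nu}\Big)\le\exp\Big(-\frac{\omega}{10\min\{n,N\}}\Big).$$

<u>Proof:</u> We discard the initial iterations, so that all steps are unit steps and $\pi_k=\Delta_k$. Fix $t>\nu$. There is a positive definite form on $V$ that exceeds $q$ on $V\setminus\{0\}$ and is less than $tq$ on $T\setminus\{0\}$. Extend it to a matrix $M$ by taking a large multiple of the identity on $V^\perp$, and let $Q=M^{-1}$. If the multiple is large enough, then for all $v\in\Lambda$

$$\begin{aligned}&H(v)\prec M&&\text{in case (a)},\\&d^TH(v)QH(v)d<d^TH(v)d\ \text{ for }d\in V\setminus\{0\}&&\text{in case (b)}.\end{aligned} \tag{4.2}$$

The first statement follows by taking a Schur complement. For the second, as the multiple increases the left side tends to $d^TH_VM_V^{-1}H_Vd$, where the restrictions to $V$ satisfy $0\prec H_V\prec M_V$. Both arguments are uniform in $v$ because $\Lambda$ is compact.

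The sequence $G_k$ decreases to zero and $\omega\Delta_k\le G_k$. Thus $\Delta_k\to0$ and $\sigma_k\to0$. By (3.1), along any subsequence on which $g_k\to0$, all limit points of $v_{k+1}$ lie in $\Lambda$. In case (b) this applies to the whole sequence, since $\|g_k\|^2\le\|B_k\|\sigma_k$.

We first estimate the decrease in one iteration. Let $h_k=x_k-x^*$ and $\lambda_k=g_k^TQg_k/\sigma_k$. For some $\xi_k$ between $x_k$ and $x^*$,

$$\psi(x^*)\ge L(x^*,v_{k+1})=L(x_k,v_{k+1})-g_k^Th_k+\tfrac12h_k^TL''(\xi_k,v_{k+1})h_k .$$

The last term is nonnegative in case (a). In case (b) it is at least $-o(G_k)$, because Lemma 2.2 gives $\|h_k\|^2=O(G_k)$ and $\operatorname{dist}(h_k,V)=O(G_k)$. Therefore

$$(1-o(1))G_k\le\Delta_k-\sigma_k+g_k^Th_k. \tag{4.3}$$

Lemma 2.2 also gives $g_k^Th_k\le(2t\lambda_k\sigma_kG_k)^{1/2}\le G_k/2+t\lambda_k\sigma_k$. It follows that

$$\ln\frac{G_k}{G_{k+1}}\ge\frac{\omega\Delta_k}{G_k}\ge\frac{(1-o(1))\,\omega}{2t(1+\lambda_k)}. \tag{4.4}$$

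Next we bound the average of $\lambda_k$. We may suppose that $\limsup G_k^{1/k}>0$. Let $K$ run through a subsequence along which $G_K^{1/K}$ tends to this upper limit. Call $k$ *ordinary* if $\theta_k\ge0.8$ and

$$\operatorname{tr}(QB_{k+1})\le\operatorname{tr}(QB_k)+\theta_k(1-\lambda_k).$$

We claim that only $o(K)$ of the indices $k<K$ are not ordinary, and that each of them increases the trace by at most a constant. Note that $y_k=\bar H_ks_k$ for an averaged Hessian $\bar H_k$ with $\bar H_k-L''(x^*,v_{k+1})\to0$.

In case (a) the matrices $\bar H_k$ are bounded and positive semidefinite. By (3.3) the trace increases by at most $C-0.8\lambda_k$ at every iteration, so $\sum_{k<K}\lambda_k=O(K)$. By (4.2), if $k$ is large and $g_k$ is small enough, then $\bar H_k\preceq M$ and $k$ is ordinary. Since $\sigma_k\to0$, we have $\lambda_k\to\infty$ along the other indices. Their number is therefore $o(K)$.

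In case (b) the traces are bounded. Lemma 2.2 gives $\operatorname{dist}(d_k,V)=O(G_k)$. Along the indices with $\|d_k\|\ge G_k^{3/4}$, all limit points of $d_k/\|d_k\|$ lie in $V$. By (4.2) and Lemma 3.1 these indices are eventually ordinary. Along the remaining indices $g_k^Th_k=O(G_k^{5/4})$, so (4.3) gives $\Delta_k\ge(1-o(1))G_k$ and

$$G_{k+1}\le G_k-\Delta_k+O(\|d_k\|^2)=o(G_k).$$

As $G_K^{1/K}$ has a positive limit, there are only $o(K)$ such indices. The claim is proved.

In the following sums $k$ runs over the ordinary indices below $K$. Let $\Theta=\sum\theta_k\ge(0.8-o(1))K$. The claim and the positivity of the trace give $\sum\theta_k(1+\lambda_k)\le2\Theta+o(K)$. By the Cauchy-Schwarz inequality,

$$\sum\frac1{1+\lambda_k}\ge\frac{\Theta^2}{\sum\theta_k(1+\lambda_k)}\ge(0.4-o(1))K .$$

Now (4.4) shows that $\limsup G_k^{1/k}\le\exp(-\omega/(5t))$. We use $\|h_k\|^2=O(G_k)$, let $t\to\nu$, and apply Lemma 2.1. ■

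## 5. Sharpness of the Rates

We construct problems on which the method changes one coordinate at a time in cyclic order. Each step removes from $B_k$ a large term in nearly the direction of $x_k$, and slow convergence can persist only if these terms are put back. This is done by adding to $y_k$ a long vector whose entries are all tiny. Such vectors accumulate in the matrices but have almost no effect on the function values at the iterates.

We begin with operators on the real space $\ell^2(\mathbb Z)$. Let $(S\xi)_j=\xi_{j+1}$ and $(J\xi)_j=(-1)^j\xi_j$. If $\varphi$ is continuous on the unit circle and has real Fourier coefficients, then

$$\|\varphi(S)\|=\max|\varphi|,\qquad\varphi(S)^T=\bar\varphi(S),\qquad J\varphi(S)=\varphi(-S)J .$$

We call an operator *upper* or *lower* if its matrix is upper or lower triangular.

We use the matrix Fejér-Riesz theorem [5] in the following form. A banded, positive definite, boundedly invertible operator that commutes with $S^2$ can be written as $U^TU$, where $U$ is banded and upper, commutes with $S^2$, has a positive diagonal, and has a bounded upper inverse. This is the outer factorization of the $2\times2$ symbol, with the constant coefficient normalized to be triangular.

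For $0<\rho<1$ put

$$\gamma(\zeta)=\frac{1+\rho\zeta}{1-\rho\zeta}=1+2\sum_{i\ge1}\rho^i\zeta^i .$$

<u>Lemma 5.1</u> For every $\varepsilon>0$ there are banded operators $P$ and $U$, commuting with $S^2$, such that:

(1) $U^TU=P^TP$; the operators $P^{\pm1}$ are bounded and lower; the operators $U^{\pm1}$ are bounded and upper;

(2) $P=I+JK(S)$, where $K$ is a real polynomial in $1/\zeta$ without constant term and $|K|\le|\gamma|+\varepsilon$ on the unit circle;

(3) all entries of $P-I$ and $U-\gamma(S)$ are at most $\varepsilon$ in modulus, and every row of $U-\gamma(S)$ has norm at most 2.

<u>Proof:</u> Let $c=(\max\{|\gamma|^2-1,0\})^{1/2}$. This function vanishes for $\operatorname{Re}\zeta\le0$, so $c(\zeta)c(-\zeta)=0$. For $\zeta=\exp(i\vartheta)$, $|\vartheta|\le\pi$, and a positive integer $D$, put

$$k_1(\zeta)=\zeta^{-D}c(\zeta)\exp(it\vartheta|\vartheta|),\qquad k_2=\bar k_1/\bar\gamma .$$

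These functions are continuous and have real Fourier coefficients, and $|k_2|\le1$.

The Fresnel integral of $\exp(\pm it\vartheta^2-ij\vartheta)$ over an interval is $O(t^{-1/2})$, uniformly in $j$ and in the interval. Approximating $c$ and $c/\bar\gamma$ by step functions, we can thus fix $t$ so that all Fourier coefficients of $k_1$ and $k_2$ are at most $\varepsilon/2$ in modulus, for every $D$.

Define $\tilde P=I+Jk_1(S)$ and $\tilde U=\gamma(S)+k_2(S)J$. From $\gamma(\zeta)\gamma(-\zeta)=1$ and $c(\zeta)c(-\zeta)=0$ we get

$$\tilde P^{-1}=I-Jk_1(S),\qquad\tilde U^{-1}=\gamma(S)^{-1}-k_2(S)J .$$

The terms containing a single $J$ in $\tilde U^T\tilde U$ and in $\tilde P^T\tilde P$ are both $Jk_1(S)+\bar k_1(S)J$. The remaining terms agree because

$$|\gamma(\zeta)|^2+|k_2(-\zeta)|^2=\max\{1,|\gamma(\zeta)|^2\}=1+|k_1(\zeta)|^2 .$$

Hence $\tilde U^T\tilde U=\tilde P^T\tilde P$.

Now let $D\to\infty$. The norms of $\tilde P^{\pm1}$ and $\tilde U^{\pm1}$ remain bounded. By the Weierstrass theorem, $k_1$ is uniformly within $o(1)$ of a real polynomial $K$ in $1/\zeta$, and $k_2$ is uniformly within $o(1)$ of a real polynomial in $\zeta$, both without constant term. Put $P=I+JK(S)$. The operator $(JK(S))^2=K(-S)K(S)$ has norm $o(1)$. The Neumann series therefore shows that $P^{-1}$ is lower and uniformly bounded. Let $U$ be the Fejér-Riesz factor of $P^TP$; then $\|U^{\pm1}\|=\|P^{\pm1}\|$.

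It remains to compare $U$ with $\tilde U$. The operator $W=U\tilde U^{-1}$ satisfies $W^T=W^{-1}+o(1)$. Both $W$ and $W^{-1}$ are within $o(1)$ of upper operators. Thus $W^Te_j$ is within $o(1)$ of a vector supported on the indices $\ge j$, and also of one supported on the indices $\le j$. Its norm tends to one and its $j$-th entry is $U_{jj}+o(1)$, with $U_{jj}>0$. So $W^Te_j=e_j+o(1)$, uniformly in $j$. Each row of $U=W\tilde U$ is then within $o(1)$, in norm, of the same row of $\tilde U$. A large $D$ gives all the assertions. ■

We now fix a stepsize $\alpha\in\{1,\frac12,\frac14,\dots\}$ and a number $p>0$ with $\eta=p/\alpha\le\frac12$. Put

$$\rho=(1+p)^{-1/2},\qquad\Gamma=\rho(1+2/p),\qquad\tau=\frac{1-\alpha}{\alpha\Gamma}.$$

Then $\sum_{i\ge1}\rho^{2i}=1/p$, $\Gamma\ge1/p$ and $0\le\tau\le\eta$.

We apply Lemma 5.1 with $\varepsilon\to0$. For each $\varepsilon$ we choose an even $n$ such that $n\to\infty$ and $n-1$ exceeds the bandwidths of $P$ and $U$. From now on $o(1)$ refers to this limit, with $\alpha$ and $p$ fixed, and is uniform in all indices. For vectors, $o(1)$ refers to the Euclidean norm and $o_\infty(1)$ to the maximum norm. Constants in $O(\cdot)$ are absolute, and $\varepsilon$ is always taken sufficiently small.

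Let $P_j$ and $U_j$ be the rows of $P$ and $U$, written as columns. A vector or matrix supported on $n$ consecutive indices becomes one on $R^n$ when the indices are read modulo $n$. With this convention define

$$u_k=\sum_{i\ge0}\rho^ie_{k+i}\in R^n,\qquad\text{so that}\quad u_k-e_k=\rho u_{k+1}.$$

Its 1-norm is $1/(1-\rho)$. By Lemma 5.1,

$$P_k=e_k+o_\infty(1),\qquad U_k=2u_k-e_k+o_\infty(1). \tag{5.1}$$

<u>Lemma 5.2</u> There are positive definite $n\times n$ matrices $B_k$, with $B_{k+n}=B_k$, such that $B_{k+1}$ is the BFGS update of $B_k$ for the pair $(e_k,B_{k+1}e_k)$. The vectors $\hat g_k=B_ke_k/\alpha$ and $\hat y_k=B_{k+1}e_k$ satisfy

$$e_k^T\hat g_k=u_k^T\hat y_k, \tag{5.2}$$

$$\hat g_k=U_k+\tau P_{k-1}+o(1),\qquad\hat y_k=\alpha(P_k+\tau U_{k+1})+o(1). \tag{5.3}$$

<u>Proof:</u> We work first on $\ell^2(\mathbb Z)$. Since $U^TU=P^TP$, we may define

$$C_k=\sum_{j>k}U_jU_j^T-\sum_{j\ge k+n}P_jP_j^T=\sum_{j<k+n}P_jP_j^T-\sum_{j\le k}U_jU_j^T .$$

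The two expressions together show that $C_k$ is supported on the indices $k+1,\dots,k+n-1$.

It is positive definite on those indices. Indeed, let $\xi$ be supported there. Because $P^{-1}$ is lower, we can alter $\xi$ on the indices $\ge k+n$ to obtain $\xi'\in\ell^2$ with $P_j^T\xi'=0$ for all $j\ge k+n$. Then $\xi^TC_k\xi=\sum_{j>k}(U_j^T\xi')^2$. If this sum vanishes, then $\xi'$ is supported on the indices $\le k$, because $U^{-1}$ is upper. Hence $\xi=0$.

Let $\tau_k\in(-1,1)$ have period two, put $\chi_k=(1-\tau_k^2)^{-1/2}$, and define

$$b_k=\chi_k(P_{k+n}+\tau_kU_{k+1}),\qquad a_{k+1}=\chi_k(U_{k+1}+\tau_kP_{k+n}).$$

(The formula for $C_k$ and this hyperbolic rotation are familiar devices for Toeplitz matrices [13].) We have

$$b_kb_k^T-a_{k+1}a_{k+1}^T=P_{k+n}P_{k+n}^T-U_{k+1}U_{k+1}^T=C_{k+1}-C_k .$$

Now read the indices modulo $n$ and put

$$B_k=\alpha(1-\tau^2)(C_k+a_ka_k^T),\qquad\text{so that}\qquad B_{k+1}=\alpha(1-\tau^2)(C_k+b_kb_k^T).$$

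Here $C_ke_k=0$, $a_k^Te_k=\chi_{k-1}U_{kk}>0$ and $b_k^Te_k=\chi_k$. Hence $B_k$ is positive definite and $B_{k+1}$ is the stated update. The sequence has period $n$, since $n$ is even.

Condition (5.2) becomes

$$\alpha\,(P_k^Tu_k+\tau_kU_{k+1}^Tu_k)=U_{kk}^2\,\frac{1-\tau_k^2}{1-\tau_{k-1}^2}.$$

The coefficients depend only on the parity of $k$, so these are two equations for $\tau_0$ and $\tau_1$. By (5.1), $P_k^Tu_k\to1$, $U_{k+1}^Tu_k\to\Gamma$ and $U_{kk}\to1$. The limiting system has the solution $\tau_0=\tau_1=\tau$, and its Jacobian there is the nonsingular matrix

$$\alpha\Gamma I+\frac{2\tau}{1-\tau^2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

The implicit function theorem gives a solution with $\tau_k=\tau+o(1)$. As the rows of $P$ and $U$ remain bounded in norm, (5.3) follows. ■

Next we fit quadratic functions to these matrices. Let $(w_k,\phi_k)$ be the basis of $\operatorname{span}\{e_k,u_k\}$ dual to $(e_k,u_k)$. With errors that are $o(1)$ even in the 1-norm,

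$$\phi_k=p\rho\,u_{k+1}+o(1),\qquad w_k=e_k-\phi_k+o(1).$$

In particular $\|\phi_k\|_1=O(1)$ and $\|\phi_k\|_\infty=O(p)$. Put

$$H_k^0=2I-e_ke_k^T-(1-\alpha)w_kw_k^T .$$

<u>Lemma 5.3</u> There are symmetric matrices $H_k$, with $H_{k+n}=H_k$, such that:

(1) $H_ku_k=\hat g_k$ and $H_ke_k=\hat y_k$;

(2) $\xi^T(H_j-H_j^0)\xi'=O(\eta)$ for all $j,k$ and all $\xi,\xi'\in\{e_k,u_k\}$;

(3) for one positive definite circulant matrix $M$ and all $k$,

$$\tfrac1{18}M\preceq H_k\preceq O\Big(\frac1\alpha+\frac\alpha p\Big)M .$$

<u>Proof:</u> Fix $k$, and let $r=\hat y_k-H_k^0e_k$ and $r'=\hat g_k-H_k^0u_k$. From (5.1), (5.3) and $2-p\rho\Gamma=1-\rho^2$ we find

$$r=\frac{1-\alpha}\Gamma\big((1-\rho^2)u_{k+1}-e_{k+1}\big)+o_\infty(1),\qquad r'=\tau e_{k-1}+o_\infty(1). \tag{5.4}$$

It follows that the four products of $r,r'$ with $e_k,u_k$ are $o(1)$. By (5.2), $r^Tu_k=r'^Te_k$.

Write $\xi=Ae_k+Fu_k+\xi^\perp$, where $A=w_k^T\xi$ and $F=\phi_k^T\xi$. We define $H_k$ by

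$$\xi^TH_k\xi=\xi^TH_k^0\xi+(Ar+Fr')^T(\xi+\xi^\perp)+\frac8\alpha(r^T\xi^\perp)^2+8p\,(r'^T\xi^\perp)^2. \tag{5.5}$$

Polarization and the equality $r^Tu_k=r'^Te_k$ give (1).

The leading terms in (5.4) have 1-norms at most $3p$ and $\eta$. Hence, if $\xi$ is any $e_l$ or $u_l$, then $A$ and $F$ are $O(1)$, the products $r^T\xi$ and $r^T\xi^\perp$ are $O(p)$, and the products $r'^T\xi$ and $r'^T\xi^\perp$ are $O(\eta)$. Substitution in the polarized form of (5.5) gives (2).

For (3), we first bound $H_k$ from below. Up to errors $o(1)\|\xi\|^2$, the second term of (5.5) equals $2(Ar+Fr')^T\xi^\perp$, and

$$\xi^TH_k^0\xi=\alpha A^2+2AF+(1+2/p)F^2+2\|\xi^\perp\|^2\ge\tfrac12\alpha A^2+F^2/p+2\|\xi^\perp\|^2,$$

$$N_k(\xi):=\alpha\xi_k^2+\sum_{j\ne k}\xi_j^2=\alpha(A+F)^2+F^2/p+\|\xi^\perp\|^2\le2\big(\alpha A^2+F^2/p+\|\xi^\perp\|^2\big).$$

Both inequalities use $p\le\alpha/2$. By completing squares, the last three terms of (5.5) together are at least $-\alpha A^2/8-F^2/(8p)-o(1)\|\xi\|^2$. Since $N_k(\xi)\ge\alpha\|\xi\|^2$, we get

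$$\xi^TH_k\xi\ge\big(\tfrac3{16}-o(1)\big)N_k(\xi)\ge\tfrac16N_k(\xi).$$

Let $\Pi$ be the orthogonal projection on the discrete Fourier modes whose frequencies $\vartheta\in(-\pi,\pi]$ satisfy $|\vartheta|\le\alpha$. Take $M=\alpha I+\Pi$. The diagonal entries of $\Pi$ are $\alpha/\pi+o(1)\le\alpha$. Separating the $k$-th coordinate of $\xi$ from the others gives $\xi^T\Pi\xi\le2N_k(\xi)$. Thus $\xi^TM\xi\le3N_k(\xi)$, which proves the lower bound.

For the upper bound let $E=P_k-e_k$. By Parseval's identity and Lemma 5.1, $\|E\|^2\le1+4/p+o(1)$. Then (5.3) and Lemma 5.1(3) give $\|r-\alpha E\|=O(p)$ and $\|r'\|^2=O(1/p)$. Therefore

$$\xi^TH_k\xi\le O\Big(\|\xi\|^2+\frac{(r^T\xi)^2}\alpha+p(r'^T\xi)^2\Big)\le O\big(\|\xi\|^2+\alpha(E^T\xi)^2\big).$$

The discrete Fourier transform of $E$ has modulus $|K|\le|\gamma|+\varepsilon=O(1/|\vartheta|)$. Consequently

$$E^TM^{-1}E\le\|E\|^2+\frac1{\alpha n}\sum_{|\vartheta|>\alpha}O(\vartheta^{-2})=O\Big(\frac1p+\frac1{\alpha^2}\Big).$$

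The inequalities $I\preceq M/\alpha$ and $EE^T\preceq(E^TM^{-1}E)M$ now give the upper bound. ■

<u>Lemma 5.4</u> There is an $\eta_0>0$, depending only on $\omega$, with the following property. Let $\eta\le\eta_0$, and apply the method to $f_j(x)=\frac12x^TH_jx$, $j=0,\dots,n-1$, starting from $u_0$ and $B_0$. For any choice of the numbers $\pi_k$, it generates the points $x_k=\rho^ku_k$ and the matrices $B_k$ of Lemma 5.2, with $\alpha_k=\alpha$ and $\theta_k=1$. The multiplier of (1.2) is unique and equals $e_k$. Moreover, $G_k\ge\frac12\rho^{2k}G_0$.

<u>Proof:</u> We use induction on $k$. By homogeneity we may take $x_k=u_k$. We have $w_k^Tu_k=0$, while $w_j^Tu_k=O(1)$ and $w_j^Te_k=O(p)$ for $j\ne k$. Hence Lemma 5.3(2) gives

$$f_k(u_k)=\|u_k\|^2-\tfrac12+O(\eta),\qquad f_j(u_k)\le\|u_k\|^2+O(\eta),$$

$$u_k^TH_ke_k=1+O(\eta),\qquad u_k^TH_je_k=2+O(\eta)\quad(j\ne k).$$

At $d=-e_k/\alpha$, the linearization of $f_k$ thus exceeds each of the others by at least $(1-O(\eta))/\alpha-\frac12>0$. Also $B_kd+H_ku_k=0$ by Lemma 5.3(1). So $d$ solves (1.2), and only the $k$-th constraint is active.

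Consider a trial step $t\alpha$, which leads to the point $u_k-te_k$. We have $H_j^0\preceq2I$ for all $j$. For $j=k+n/2$, the products of $e_j,w_j$ with $e_k,u_k$ are $o(1)$. Therefore

$$\psi(u_k-te_k)=\|u_k\|^2-2t+t^2+O(\eta)(1+t)^2\qquad(t\ge0). \tag{5.6}$$

In particular, $\alpha\sigma_k=1+O(\eta)$ and $\alpha\Delta_k=1+\alpha/2+O(\eta)$. The test (3.2) reads

$$t^2-2t+O(\eta)(1+t)^2\le-\omega t\,\alpha\pi_k .$$

If $\eta$ is small enough in terms of $\omega$, this fails for $t=2,4,8,\dots$ and holds strictly for $t=1$. Thus $\alpha_k=\alpha$, and the new point is $u_k-e_k=\rho u_{k+1}$.

Now $s_k=-e_k$ and $y_k=-\hat y_k=B_{k+1}s_k$. The ratio $s_k^Ty_k/s_k^TB_ks_k$ is $1+o(1)$ by (5.1) and (5.3). There is no damping, and Lemma 5.2 completes the induction. The last assertion follows from (5.6) with $t=0$. ■

We can now prove the main result.

<u>Theorem 5.5</u> There is an absolute constant $C$ with the following property. For every $\omega\in(0,\frac12)$ and every sufficiently large $\kappa$ there are two problems (1.1), with quadratic functions satisfying (1.3) and with $m=n$ depending on $\kappa$ and $\omega$. Each has a starting pair $(x_0,B_0)$, $x_0\ne x^*$, for which

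$$\|x_k-x^*\|=\rho^k\|x_0-x^*\|\quad\text{and}\quad G_k\ge\tfrac12\rho^{2k}G_0\qquad\text{for all }k,$$

whatever the choice of the numbers $\pi_k$. Here:

(1) in the first problem, $\rho\ge\exp(-C/\kappa^2)$;

(2) in the second problem, every step is a unit step and $\rho\ge\exp(-C/\kappa)\ge\exp(-C/\nu)$.

In both problems the matrices $B_k$ are periodic, no update is damped, the solution has a strictly complementary multiplier, and every $v_k$, $k\ge1$, is a regular multiplier of the solution.

<u>Proof:</u> Take the problem of Lemma 5.4 and use $M^{1/2}x$ as the new variable. By Lemma 5.3, condition (1.3) holds whenever $\kappa\ge C_1(1/\alpha+\alpha/p)$, where $C_1$ is an absolute constant. Since $M$ is circulant, $\|u_k\|_M$ does not depend on $k$. Also $\rho\ge\exp(-p/2)$.

For (1), let $\alpha$ be the power of $\frac12$ in $[2C_1/\kappa,4C_1/\kappa)$, and let $p=\alpha^2$. For (2), let $\alpha=1$ and $p=2C_1/\kappa$, and recall that $\nu\le\kappa$. In each case $\eta\le\eta_0$ when $\kappa$ is large.

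All the functions and their gradients vanish at $x^*=0$. So $\Lambda$ is the whole simplex, its barycenter is strictly complementary, and each $v_k$ is one of its vertices. ■

Part (1) matches Theorem 4.1, and part (2) matches Theorem 4.2, up to factors in the exponents that depend only on $\omega$. In part (2), Theorem 4.2 forces $\nu\ge\omega\kappa/(10C)$, so arbitrarily large values of $\nu$ occur.

The lower bound also limits what can be guaranteed in finitely many iterations for regular problems.

<u>Corollary 5.6</u> Let $\kappa$ be as in Theorem 5.5. For every integer $k_0$ there is a problem with quadratic functions satisfying (1.3), whose solution has a regular and strictly complementary multiplier, and on which

$$G_k\ge\tfrac13\exp(-2Ck/\kappa^2)\,G_0\qquad\text{for all }k\le k_0 .$$

The numbers $m,n$ and the starting pair do not depend on $k_0$.

<u>Proof:</u> In the first problem of Theorem 5.5, add a small positive constant to $f_0$. The solution is still the origin, and only $f_0$ is active there. The inequalities in Lemma 5.4 that determine the active constraints and the stepsizes are strict. Hence the first $k_0$ iterations are unchanged if the constant is small enough, and the values $G_k$ change by at most that constant. ■

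Our examples also bear on the proposal in [7] to select regular multipliers. In Theorem 5.5 each subproblem has just one multiplier, and it is already a regular multiplier of the solution. No rule for choosing among the multipliers of (1.2) can therefore restore superlinear convergence. The multipliers in these examples cycle, so the examples do not bear on Theorem 4.3 of [7], in which the convergence of $\{v_k\}$ is a hypothesis.

Two questions are left open. The lower bounds concern particular starting pairs, and we have not shown that such slow rates occur on an open set of them. Also, the dimension in Theorem 5.5 is much larger than $\nu$. The theorem excludes a rate bounded away from one for all dimensions, but it does not decide whether the consequences $1-c/n$ and $1-c/N$ of Theorem 4.2 are themselves sharp.
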